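# Limits of Acceleration by Averaging in Gradient-Based Adaptive Stochastic Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhou and Hu proposed to accelerate gradient-based adaptive stochastic search (GASS) by feeding the running average of the parameters back into the update. We show that this feedback can cost exponentially many iterations, and that near a stable equilibrium it can gain only a small constant factor.

First we take separable problems in $n$ variables, including three of their benchmarks, with independent truncated normal sampling and at least $n^4$ samples per iteration. With step sizes $\alpha_0k^{-\alpha}$ and a fixed feedback weight $c$, progress that takes GASS order $n^{1/(2-2\alpha)}$ iterations takes the averaged algorithm $\exp(\Theta(\sqrt n))$. We identify the constant in the exponent.

Next we fix the dimension and assume a nondegenerate stable interior limit and regular sampling noise. Above an explicit threshold for $c$, the error is almost surely of exact order $k^{-\lambda/(\lambda+c)}$, where $\lambda$ is the slowest rate of the linearized mean field. Under the schedules of Zhou and Hu's rate theorem, no deterministic weights $c_k\ge0$ with $\limsup\alpha_kc_k<1$ keep the rate and reduce the asymptotic mean squared error in an eigendirection by a factor $3/2$. This constant is sharp.

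## 1. Introduction

We consider model-based methods for maximizing a function that is known only through its values. Such a method keeps a parameterized sampling distribution and moves the parameter toward better solutions. The GASS algorithm of Zhou and Hu [17] does so by a preconditioned gradient step. Near a nondegenerate interior limit its error has order $k^{-\tau/2}$, and faster growth of the sample size makes $\tau$ as large as desired [17, Theorem 2]. The same paper proposes an accelerated variant, GASS_avg, which also pulls the parameter toward the average of all its past values. The variant is reported to be faster on every test problem, but the theorems of [17] do not cover it.

Averaging that leaves the iterates untouched is well understood [13]. Feedback of an average was introduced by Kushner and Yang [8] to reduce the variance of the iterates themselves. Central limit theorems for recursions with two time scales are given in [7, 9], under a condition that makes the slow component contract fast enough. Later analyses of GASS and related searches, such as [4, 6, 11, 16], concern updates without this feedback. We know of no earlier lower bound for GASS_avg.

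This paper asks how far feedback can improve the rate result of [17]. Under the assumptions of Section 4, we give three answers.

1. On high-dimensional separable problems, both algorithms follow the same differential equation while it stays inside the constraint set. After $k$ iterations GASS has followed it for time $\sum_{j<k}\alpha_j$, and GASS_avg only for time $(\ln k)/c$. This gives an exponential separation.
2. At a stable equilibrium, a small weight lowers the asymptotic variance, an effect of the kind found in [8]. A larger weight destroys the rate with probability one, and no polynomial growth of the sample size restores it.
3. Letting the weight vary with $k$ does not avoid this tradeoff. The mean squared error, measured by its upper limit, improves by a factor of at most $\max\{2/\tau,1\}$.

Several ingredients have precedents. Slow convergence under steps of order $1/k$ goes back to Chung [3], and the three resulting regimes are described in [15] for a single time scale. The $n^{-1/2}$ response of one coordinate to selection is familiar from genetic algorithms [10]. Our proofs that the slow error cannot vanish adapt ideas from the avoidance of unstable equilibria [2, 12].

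Section 2 fixes the setting, and Section 3 describes the algorithm and the source of the slowdown. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are deferred to the Appendix.

## 2. Problem Formulation

Let $H$ be a bounded measurable function on a compact set $\mathcal X\subset\mathbb R^n$, with maximum $H^*$. Candidate solutions are drawn from an exponential family
$$f(x;\theta)=\exp\{\theta^TT(x)-\phi(\theta)\},\qquad x\in\mathcal X,$$
where $T$ is bounded and $\theta$ lies in a compact hyper-rectangle $\tilde\Theta$.

The values of $H$ are weighted by a shape function $S_\theta$, for which we use the two choices in [17]. One is a *fixed* nondecreasing function $S$, bounded and bounded away from zero on the range of $H$. The other is
$$S_\theta(y)=\frac{y-H_{lb}}{1+e^{-S_0(y-\gamma_\theta)}},\tag{1}$$
where $H_{lb}<\inf H$ and $\gamma_\theta$ is the $(1-\rho)$-quantile of $H$ under $f(\cdot;\theta)$, with $0<\rho<1$.

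Let $p$ be the density proportional to $S_\theta(H(x))f(x;\theta)$, and fix $\epsilon>0$. The mean field of the search is
$$D(\theta)=(\mathrm{Var}_\theta T+\epsilon I)^{-1}(E_pT-E_\theta T).$$

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\bar x_k=k^{-1}\sum_{j=1}^kx_j$. The letters $a$ and $C$ denote positive constants that may change from line to line.

## 3. Gradient-Based Adaptive Stochastic Search with Averaging

Throughout, $\theta_1\in\tilde\Theta$ and $\alpha_k=\alpha_0k^{-\alpha}$ with $0<\alpha<1$.

**Algorithm 1** (Zhou and Hu [17]). For $k=1,2,\dots$:

1. *Sampling.* Draw $N_k\ge2$ independent points from $f(\cdot;\theta_k)$.
2. *Estimation.* Form an estimate $Y_k$ of $D(\theta_k)$. Use the sample covariance for $\mathrm{Var}_{\theta_k}T$, the weighted sample mean for $E_pT$, and the order statistic of rank $\lceil(1-\rho)N_k\rceil$ for $\gamma_{\theta_k}$.
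3. *Updating.* With $\Pi$ the Euclidean projection onto $\tilde\Theta$, set
$$\theta_{k+1}=\Pi\{\theta_k+\alpha_kY_k+\alpha_kc(\bar\theta_k-\theta_k)\}.\tag{2}$$

The case $c=0$ is GASS, and the case $c>0$ is GASS_avg. Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$.

### 3.1 Derivation

The feedback in (2) balances the search direction when $\theta_k-\bar\theta_k$ is about $Y_k/c$. The average then moves by about $Y_k/(ck)$ per iteration. In effect, the step size $\alpha_k$ is replaced by $1/(ck)$. The following pathwise statement makes this precise.

**Proposition 1.** *Let $0<c\le1/\alpha_0$, and suppose $\|Y_j\|\le B$ for $j<k$.*

*(a) We have $\|\theta_k-\theta_1\|\le (B/c)(1+\ln k)$.*

*(b) If the projection is inactive at all iterations $j<k$, then*
$$\Big\|\theta_k-\theta_1-\sum_{j<k}\frac{Y_j}{cj}\Big\|\le CB,$$
*where $C$ depends only on $c$, $\alpha_0$ and $\alpha$.*

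Since $T$ is bounded and $\epsilon>0$, a finite $B$ exists for every objective and all sample sizes. The restriction is most severe when $B$ is small, which happens in high dimension.

## 4. Convergence Analysis

We begin with a sequence of problems indexed by $n$.

**Assumption 1.**

(i) $\mathcal X=\mathcal I^n$ for a compact interval $\mathcal I$, $T(x)=(x_i,x_i^2)_{i\le n}$, and $\tilde\Theta=\mathcal K^n$ for a compact rectangle $\mathcal K\subset\mathbb R^2$.

(ii) $H(x)=\sum_i\omega_ih(x_i)$, where $h$ is nonconstant and analytic near $\mathcal I$. The weights $\omega_i$ lie in $[0,1]$, and at least half of them are at least $1/2$.

(iii) The shape function is (1) with $S_0\ge1$, and $N_k\ge n^4$.

The data $\mathcal I,\mathcal K,h,\rho,\epsilon,\alpha_0,\alpha$ are fixed. The quantities $\omega_i,S_0,H_{lb},\theta_1$ may depend on $n$.

Write $\theta=(\theta^1,\dots,\theta^n)$. For $\vartheta\in\mathcal K$, let $m(\vartheta)=E_\vartheta h(X)$ and $V(\vartheta)=\mathrm{Var}_\vartheta(X,X^2)$. Let $\varphi$ be the standard normal density and $z$ its $(1-\rho)$-quantile. Define a vector field $F=(F^1,\dots,F^n)$ by
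$$F^i(\theta)=\frac{\varphi(z)\,\omega_i}{\rho\,\sigma(\theta)}\,(V(\theta^i)+\epsilon I)^{-1}\nabla m(\theta^i),\qquad \sigma(\theta)^2=\frac1n\mathrm{Var}_\theta H.\tag{3}$$
Since $a\le\sigma\le C$, this field is bounded and Lipschitz in the supremum norm, uniformly in $n$.

**Lemma 1.** *Under Assumption 1 there are $\eta_n\to0$ and $a>0$ such that, for large $n$ and all $k$,*
$$P\big(\|\sqrt n\,Y_k-F(\theta_k)\|>\eta_n\mid\mathcal F_k\big)\le e^{-an}.$$

Let $\theta(t)$ solve $\dot\theta=F(\theta)$ with $\theta(0)=\theta_1$.

**Theorem 1.** *Let Assumption 1 hold, let $0<c\le1/\alpha_0$, and let $n\to\infty$.*

*(a) Fix $\delta\in(0,1)$; the weight $c$ may depend on $n$. Put $M=\exp(\delta c\sqrt n/C-1)$, where $C$ depends only on the fixed data. With probability tending to one, GASS_avg reaches the level*
$$E_{\theta_1}H+\delta\,(H^*-E_{\theta_1}H)$$
*neither with $E_{\theta_k}H$ for any $k\le M$, nor with any of its first $M$ sampled solutions.*

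*(b) Fix $c$ and $\bar t>0$. Suppose that on $[0,\bar t]$ the distance from $\theta(t)$ to $\partial\tilde\Theta$ is bounded below, uniformly in $n$. Put*
$$t_k=\frac1{\sqrt n}\sum_{j<k}\alpha_j\ \text{ for GASS},\qquad t_k=\frac{\ln k}{c\sqrt n}\ \text{ for the averaged algorithm}.$$
*Then for both algorithms $\max_{k:\,t_k\le\bar t}\|\theta_k-\theta(t_k)\|\to0$ in probability.*

*(c) Suppose in addition that $\frac{d}{dt}E_{\theta(t)}H\ge an$ on $[0,\bar t]$, and fix $t\in(0,\bar t)$. Let $k_0$ and $k_c$ be the first iterations at which GASS and GASS_avg achieve $E_{\theta_k}H\ge E_{\theta(t)}H$. Then*
$$k_0=(1+o_P(1))\Big(\frac{(1-\alpha)t\sqrt n}{\alpha_0}\Big)^{1/(1-\alpha)},\qquad k_c=\exp\big((1+o_P(1))\,ct\sqrt n\big).$$

With $N_k=n^4$, GASS reaches the level in (c) after polynomially many function evaluations. By (a), GASS_avg can do so only if $c=O(n^{-1/2}\ln n)$.

### 4.1 Asymptotic Behavior of GASS_avg at an Equilibrium

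We now fix the problem and let $k\to\infty$. Let $N_k\sim N_0k^\zeta$ and $\tau=\alpha+\zeta$. Assumption 1(ii) and Theorem 2 of [17] together require
$$\zeta>\max\{\alpha,\,2-2\alpha\}.\tag{4}$$
We call these schedules *admissible*. They give exactly the values $\tau>4/3$. Our proofs use only the following properties of $Y_k$.

**Assumption 2.** We have $\zeta\ge0$ and $2\alpha+\zeta>1$. The $Y_k$ are uniformly bounded, and the law of $Y_k$ given $\mathcal F_k$ depends only on $k$ and $\theta_k$. Moreover,
$$Y_k=D(\theta_k)+b_k(\theta_k)+r_k(\theta_k)+\xi_k,$$
where, uniformly over $\tilde\Theta$:

(i) $D$ is $C^2$, $\|b_k\|_{C^2}=O(k^{-\nu})$ and $r_k=O(k^{-\nu'})$, with $\nu>\tau/2$ and $\nu'>(1+\zeta)/2$;

(ii) $E[\xi_k|\mathcal F_k]=0$ and $E[|\xi_k|^p|\mathcal F_k]\le C_pN_k^{-p/2}$ for all $p\ge2$;

(iii) $N_kE[\xi_k\xi_k^T|\mathcal F_k]-\Sigma(\theta_k)\to0$ for a continuous function $\Sigma$.

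This includes the classical Robbins–Monro scheme with a $C^2$ mean field, bounded noise of continuous covariance, $\zeta=0$ and $\alpha>1/2$. It also includes Algorithm 1.

**Lemma 2.** *For an admissible schedule, Algorithm 1 satisfies Assumption 2 in each of the following cases.*

*(a) The shape function is fixed.*

*(b) The shape function is (1) and $\zeta>1$. The quantile function $q_\theta(u)$ of $H$ is $C^2$ near $\tilde\Theta\times\{1-\rho\}$, with $\partial_uq>0$ there.*

The condition $\zeta>1$ follows from (4) when $\alpha\le1/2$.

**Assumption 3.** The point $\theta^*$ is an interior zero of $D$. The matrix $\Gamma=-D'(\theta^*)$ is diagonalizable with positive eigenvalues, the smallest being $\lambda$. The matrix $\Sigma=\Sigma(\theta^*)$ is positive definite.

The condition on $\Gamma$ follows from Assumption 2 of [17], which makes $\Gamma$ a product of two positive definite matrices. Define $P_c$ by
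$$(\Gamma+cI)P_c+P_c(\Gamma+cI)^T=\alpha_0\Sigma/N_0.$$

**Theorem 2.** *Let Assumptions 2 and 3 hold, let $c>0$, and suppose $\theta_k\to\theta^*$ w.p.1. Put $\mu=\lambda/(\lambda+c)$.*

*(a) If $\mu>\tau/2$, then $k^{\tau/2}(\theta_k-\theta^*)\Rightarrow N(0,P_c)$.*

*(b) If $\mu<\tau/2$, then $k^\mu(\theta_k-\theta^*)\to W$ w.p.1, where $\Gamma W=\lambda W$ and $P(W=0)=0$.*

*(c) If $\mu=\tau/2$, then $k^{\tau/2}(\theta_k-\theta^*)$ converges in distribution to the sum of such a $W$ and an independent $N(0,P_c)$ vector.*

*For $c=0$, the conclusion of (a) holds for every $\tau$. If $\zeta>0$ and*
$$(\theta-\theta^*)^TD(\theta)\le-a|\theta-\theta^*|^2\quad\text{on }\tilde\Theta,\tag{5}$$
*then $\theta_k\to\theta^*$ holds automatically, and the second moments in (a) converge as well.*

The case $c=0$ gives the rate of [17, Theorem 2] and serves as the baseline. For $c>0$, the threshold between (a) and (b) is
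$$c^*=\lambda(2-\tau)/\tau .$$
Above it, the exponent $\mu<1$ does not depend on the sample sizes. When $\tau\ge2$, every positive weight is above the threshold.

### 4.2 Time-Varying Feedback

One might try to keep the variance reduction and avoid the slow error by varying the weight, for example by applying feedback in bursts. The next theorem limits all such schedules.

**Theorem 3.** *Let Assumptions 2 and 3 hold. Replace $c$ in (2) by deterministic weights $c_k\ge0$ with $\limsup\alpha_kc_k<1$. Then either $\limsup k^\tau E|\theta_k-\theta^*|^2=\infty$, or every left eigenvector $v$ of $\Gamma$ satisfies*
$$\limsup_{k\to\infty}k^\tau E\big[(v^T(\theta_k-\theta^*))^2\big]\ \ge\ \min\{\tau/2,1\}\;v^TP_0v.\tag{6}$$
*If $\zeta>0$, (5) holds and $v^T\Gamma=\lambda v^T$, then the right side is the infimum of the left side over such weights that keep the rate.*

For admissible schedules $\tau/2>2/3$. Hence the improvement over GASS is always by a factor smaller than $3/2$.

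## 5. Examples

**Benchmark problems.** Consider the Trigonometric, Rastrigin and Weighted Sphere functions of [17], there called $H_6$, $H_7$ and $H_{10}$, in dimension $n$. Up to an additive constant, the first two satisfy Assumption 1(ii) with $\omega_i=1$. The third does so after division by $n$, with $h(x)=-x^2$ and $\omega_i=i/n$. These rescalings only change $S_0$ and $H_{lb}$, so Theorem 1(a) applies to all three from every initial parameter.

If $\theta_1$ is a fixed distance from the boundary, part (b) applies for some $\bar t$ independent of $n$, because $F$ is bounded. For part (c), note that
$$\frac d{dt}E_{\theta(t)}H=\frac{\varphi(z)}{\rho\,\sigma}\sum_i\omega_i^2\,\nabla m(\theta^i)^T(V(\theta^i)+\epsilon I)^{-1}\nabla m(\theta^i).$$
For the Weighted Sphere, the second component of $\nabla m$ is $-\mathrm{Var}(X^2)$, so the hypothesis of (c) always holds. For the other two functions it holds for small $\bar t$ whenever $|\nabla m(\theta_1^i)|\ge a$ for a fixed fraction of the coordinates.

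With the values $\alpha=0.05$, $\alpha_0=1$ and $c=0.1$ used in [17], the two iteration counts are $\Theta(n^{10/19})$ and $\exp(\Theta(\sqrt n))$.

**Fixed shape functions.** Here
$$\Gamma=(\mathrm{Var}_{\theta^*}T+\epsilon I)^{-1}(\mathrm{Var}_{\theta^*}T-\mathrm{Var}_pT),$$
so $\lambda<1$. For $\alpha=0.05$, admissibility forces $\tau>1.95$, and therefore $c^*<1/39$. The weight $c=0.1$ thus falls in case (b) on every such problem to which Theorem 2 applies.

**Sharpness of $3/2$.** Take $\mathcal X=\tilde\Theta=[-1,1]$, $T(x)=x$, $H(x)=-x^2$ and $S=\exp$. Then $D(\theta)$ has the sign of
$$\mathrm{Cov}_\theta(e^{-X^2},X)=\mathrm{Cov}_\theta\big(e^{-X^2},|X|\tanh(\theta|X|)\big),$$
which is opposite to the sign of $\theta$. At $\theta=0$ we have $\Sigma>0$, and $D'(0)<0$ because $E_pX^2<E_0X^2$. So Assumption 3 and (5) hold. Taking $\alpha=2/3$, $\zeta\downarrow2/3$ and $c\uparrow c^*$ gives improvement factors tending to $3/2$.

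## 6. Conclusion

Feeding back the average of the whole history effectively replaces the step size of GASS by $1/(ck)$. On the separable problems considered here, this turns a polynomial running time into one exponential in $\sqrt n$. At a stable equilibrium, under the schedules of [17], feedback can reduce the asymptotic mean squared error in an eigendirection only by a factor below $3/2$, and too much feedback destroys the rate.

These results are asymptotic in $n$ or in $k$, so they do not contradict the finite experiments in [17]. They do not cover moving-window averages or weights chosen from the data.

## Appendix

### Proof of Proposition 1

(a) The projection acts coordinatewise and fixes $\theta_1$. Hence $y_j=\|\theta_j-\theta_1\|$ satisfies
$$y_{j+1}\le(1-c\alpha_j)y_j+c\alpha_j(\bar y_j+B/c).$$
The sequence $u_j=(B/c)\sum_{i<j}1/i$ is nondecreasing and satisfies $\bar u_j+B/c=u_{j+1}$. By induction, $y_j\le u_j$.

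(b) Put $\Delta_j=\theta_j-\bar\theta_j$. Then
$$(1+1/j)\Delta_{j+1}=(1-c\alpha_j)\Delta_j+\alpha_jY_j,\qquad \bar\theta_{j+1}-\bar\theta_j=\Delta_{j+1}/j.$$
The first identity gives $\|\Delta_j\|\le B/c$ for $j\le k$. The two together give
$$\frac{Y_j}{cj}=(\bar\theta_{j+1}-\bar\theta_j)+\Big(\frac1{cj\alpha_j}-\frac1j\Big)(\Delta_{j+1}-\Delta_j)+\frac{\Delta_{j+1}}{cj^2\alpha_j}.$$
Sum over $j<k$. The first term contributes $\theta_k-\theta_1-\Delta_k$. The second contributes $O(B)$ by summation by parts, since $1/(j\alpha_j)$ and $1/j$ decrease. The third contributes $O(B)$ because $\alpha<1$. ∎

### Proof of Lemma 1

All estimates are uniform in $\theta$, $i$, $S_0$, $H_{lb}$ and the weights $\omega_j$.

*Step 1: a local limit theorem.* Let $\chi_\vartheta$ be the characteristic function of $h(X)$. Since $h$ is analytic and nonconstant, van der Corput's lemma [14, Ch. VIII] gives $|\chi_\vartheta(t)|\le C|t|^{-a}$ uniformly on $\mathcal K$. Also $h(X)$ is bounded, has no atoms, and has variance bounded below. Treating small, intermediate and large $t$ separately, we obtain
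$$|\chi_\vartheta(t)|\le(1+t^2)^{-a}\quad\text{for all }t.$$

Let $H_{-i}=H-\omega_ih(X_i)$. For large $n$, the characteristic functions of $H/\sqrt n$ and $H_{-i}/\sqrt n$ are bounded in modulus by
$$(1+t^2/(4n))^{-a(n/2-1)}\le(1+at^2/16)^{-1}.$$
After centering, they differ from $e^{-\sigma^2t^2/2}$ by $o(1)$ for each $t$. By Fourier inversion, both $H$ and $H_{-i}$ have densities of the form
$$g(y)=\frac1{\sigma\sqrt n}\Big[\varphi\Big(\frac{y-E_\theta H}{\sigma\sqrt n}\Big)+o(1)\Big],\tag{7}$$
uniformly in $y$. In particular $\gamma:=\gamma_\theta=E_\theta H+\sigma\sqrt n\,(z+o(1))$.

*Step 2: the mean field.* Put $\psi(y)=(y-H_{lb})/(E_\theta H-H_{lb})$. The denominator is at least $E_\theta H-\min H\ge an$. So $\psi$ is $C/n$-Lipschitz, and it is bounded on the ranges of $H$ and $H_{-i}$.

Up to a constant factor, the shape function is
$$w_\gamma(y)=\psi(y)\,P(y\ge\gamma+L/S_0),$$
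where $L$ is an independent standard logistic variable. Since $E|\psi(H)-1|=O(n^{-1/2})$, (7) gives $Ew_\gamma(H)=\rho+o(1)$. For $|u|\le\max|h|$,
$$E[w_\gamma(H_{-i}+u)-w_\gamma(H_{-i})]=O(1/n)+E\int_{\gamma+L/S_0-u}^{\gamma+L/S_0}\psi g\,dy=\frac{u\varphi(z)+o(1)}{\sigma\sqrt n}.$$
For the last equality, use (7) when $|L|\le n^{1/4}$, and the boundedness of $\sqrt n\,\psi g$ otherwise.

Now set $u=\omega_ih(X_i)$, which is independent of $H_{-i}$, and take the covariance with $(X_i,X_i^2)$. Since $\nabla m=\mathrm{Cov}((X,X^2),h(X))$, the $i$th block of $E_pT-E_\theta T$ equals
$$n^{-1/2}\Big[\frac{\varphi(z)\omega_i}{\rho\sigma}\nabla m(\theta^i)+o(1)\Big].$$
The matrix $\mathrm{Var}_\theta T$ is block diagonal, so $\|\sqrt nD-F\|=o(1)$.

*Step 3: sampling error.* Consider the following $O(n^2)$ uniformly bounded functions:

- the indicators $1\{H\ge\gamma\pm1/n\}$;
- the components $T_l$ and the products $T_lT_{l'}$;
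- the products of $w_{\gamma\pm1/n}(H)$ with $1$, $T_l^+$ and $T_l^-$.

Fix a small $a'>0$. By Hoeffding's inequality and $N_k\ge n^4$, all their sample means are within $a'n^{-3/2}$ of their expectations, except with probability $e^{-an}$.

By (7), each of the intervals $[\gamma-1/n,\gamma]$ and $[\gamma,\gamma+1/n]$ has probability at least $an^{-3/2}$. So the sample quantile is within $1/n$ of $\gamma$. The function $w_\gamma$ is monotone in $\gamma$, and $E[w_{\gamma-1/n}(H)-w_{\gamma+1/n}(H)]=O(n^{-3/2})$. Hence the estimate of $E_pT$ has error $O(n^{-3/2})$.

The sample covariance has entrywise error $O(n^{-3/2})$. This is $O(n^{-1/2})$ in the operator norm induced by $\|\cdot\|$, and $(\mathrm{Var}_\theta T+\epsilon I)^{-1}$ is bounded in that norm. Since $\|E_pT-E_\theta T\|=O(n^{-1/2})$, we conclude that $\|Y_k-D(\theta_k)\|=O(1/n)$. ∎

### Proof of Theorem 1

With probability tending to one, $\|\sqrt nY_k-F(\theta_k)\|\le\eta_n$ for all $k\le\exp(n^{3/4})$, by Lemma 1. This range contains all the iterations considered below. On this event Proposition 1 applies with $B=C/\sqrt n$.

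(a) The function $E_\theta H$ is $Cn$-Lipschitz in the supremum norm, so
$$E_{\theta_k}H-E_{\theta_1}H\le C\sqrt n\,(1+\ln k)/c.$$
The initial gap $H^*-E_{\theta_1}H$ is at least $an$. With a suitable constant in $M$, the mean therefore closes at most a fraction $\delta/2$ of the gap for $k\le M$.

By Hoeffding's inequality, a sampled value exceeds its conditional mean by $\delta an/2$ with probability at most $e^{-a'n}$, where $a'>0$ depends on $\delta$. A union bound over $M$ samples completes the proof.

(b) Suppose that the projection has been inactive before iteration $k$, and that $t_k\le\bar t$. Then
$$\theta_k=\theta_1+\sum_{j<k}(t_{j+1}-t_j)F(\theta_j)+O(\eta_n+n^{-1/2}).$$
For GASS this is immediate. For GASS_avg it follows from Proposition 1(b) and $\sum_j|1/j-\ln(1+1/j)|\le1$.

The points $\theta(t_k)$ satisfy the same relation, because the mesh is $O(n^{-1/2})$. The discrete Gronwall inequality gives $\|\theta_k-\theta(t_k)\|=O(\eta_n+n^{-1/2})$. Thus $\theta_k$ is a fixed distance from the boundary. The next unprojected step has norm at most $2\alpha_0B\to0$, so the projection is again inactive. Induction proves (b).

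(c) By (b), $E_{\theta_k}H=E_{\theta(t_k)}H+o_P(n)$ uniformly over $t_k\le\bar t$. The lower bound on the derivative then shows that, for each algorithm, the value of $t_k$ at the hitting time tends to $t$. Solving for $k$ gives the two formulas. ∎

### Proof of Lemma 2

(a) Let $U=(S(H),S(H)T,T,TT^T)$, and let $\hat U$ be its sample mean. Then $Y_k=G(\hat U,\theta_k,1/N_k)$, where
$$G(u,\theta,t)=\Big(\frac{u_4-u_3u_3^T}{1-t}+\epsilon I\Big)^{-1}\Big(\frac{u_2}{u_1}-E_\theta T\Big).$$
The function $G$ and each of its derivatives are bounded for $u$ in the convex hull of the range of $U$, $\theta\in\tilde\Theta$ and $0\le t\le1/2$. Also $\|\hat U-E_\theta U\|_p=O(N^{-1/2})$.

Taylor expansion about $(E_\theta U,\theta,0)$ gives (ii) and (iii), together with
$$E_\theta Y=D(\theta)+b(\theta)/N+O(N^{-3/2})$$
for a smooth function $b$. Take $\nu=\zeta$ and $\nu'=3\zeta/2$. These satisfy (i), because (4) implies $\zeta>\alpha$ and $\zeta>2/3$.

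(b) Now $U$ also depends smoothly on $\gamma$. Write the sampled values as $q_\theta(\upsilon_i)$ with independent uniform $\upsilon_i$. The relevant uniform order statistic has mean $1-\rho+O(1/N)$ and fluctuation $O(N^{-1/2})$ in every $L^p$. So $\hat\gamma-\gamma$ has mean $O(1/N)$ and $L^p$ norm $O(N^{-1/2})$.

The sample mean of $U$ at $\hat\gamma$ equals its sample mean at $\gamma$, plus $(\hat\gamma-\gamma)E_\theta\partial_\gamma U$, plus a term that is $O(1/N)$ in every $L^p$. Expanding $G$ gives (ii), and gives (i) with $b_k=0$ and $\nu'=\zeta$.

Bahadur's representation [1] for the uniform order statistic, together with the moment bounds, gives in $L^2$
$$\hat\gamma-\gamma=\partial_uq_\theta(1-\rho)\,\frac1N\sum_i\big(1\{H(x_i)>\gamma\}-\rho\big)+o(N^{-1/2}).$$
This proves (iii). The limit $\Sigma(\theta)$ is continuous because $H$ has no atom at $\gamma_\theta$. ∎

### Auxiliary estimates

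We use Burkholder's inequality $\|\sum_j\xi_j\|_p^2\le C_p\sum_j\|\xi_j\|_p^2$ for martingale differences and $p\ge2$. We also use the elementary bound
$$\sum_{K\le j<k}\alpha_jj^{-t}\prod_{j<i<k}(1-a\alpha_i)=O(k^{-t}),\tag{8}$$
which holds for all $a>0$ and $t\ge0$ because $k\alpha_k\to\infty$.

**Lemma 3.** *Let $\lambda',c>0$ and $0<s<\lambda'/(\lambda'+c)$. Suppose that nonnegative sequences satisfy, for $k\ge K$,*
$$y_{k+1}\le(1-\alpha_k(\lambda'+c))y_k+\alpha_kcA_k+\alpha_kf_k,\qquad A_{k+1}\le\frac{kA_k+y_{k+1}}{k+1}.$$
*For large $K$, the following hold with $C$ independent of $K$.*

*(i) $\sup_{k\ge K}(k/K)^s(y_k+A_k)\le C\big(y_K+A_K+\sup_{k\ge K}(k/K)^sf_k\big)$.*

*(ii) If $y_K=A_K=0$, then $\sum_{k\ge K}k^{s-1}y_k\le C\sum_{k\ge K}k^{s-1}f_k$.*

*Proof.* Put $\kappa=\lambda'+c-c/(1-s)>0$. For (i), the pair $y_k=Mk^{-s}$, $A_k=Mk^{-s}/(1-s)$ satisfies the reverse inequalities as soon as $f_k\le\kappa Mk^{-s}/2$ and $\kappa\alpha_k/2\ge s/k$. The claim follows by comparison.

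For (ii), multiply the first inequality by $k^{s-1}/\alpha_k$ and sum up to a finite index. Summation by parts bounds the terms in $y_{k+1}-y_k$ from below by $-O(K^{\alpha-1})\sum k^{s-1}y_k$. Since $A_k\le k^{-1}\sum_{K<j\le k}y_j$, we also have
$$\sum k^{s-1}A_k\le\frac{1+O(1/K)}{1-s}\sum k^{s-1}y_k.$$
Thus $(\kappa-o(1))\sum k^{s-1}y_k\le\sum k^{s-1}f_k$ as $K\to\infty$. ∎

### Proof of Theorem 2

Take $\theta^*=0$ and work in an eigenbasis of $\Gamma$. Put $\beta=\min\{\mu,\tau/2\}$. Choose $s<\beta$ so close to $\beta$ that
$$\nu_*:=\min\{2s,\ s+1-\alpha,\ \nu,\ (1+\zeta)/2\}>\beta,$$
and choose $\lambda'<\lambda$ with $s<\lambda'/(\lambda'+c)$. The notation $O_*(\cdot)$ denotes a bound in every $L^p$, $p<\infty$.

*Localization.* Let $g_k(x)=D(x)+\Gamma x+b_k(x)$, multiplied by a smooth cutoff that equals one on a small closed ball $\mathcal U$ about $0$ and vanishes outside $2\mathcal U$. For large $k$ and all $x$,
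$$|g_k'|\le\lambda-\lambda',\quad |g_k(x)|\le C(|x|^2+k^{-\nu}),\quad|g_k'(x)|\le C(|x|+k^{-\nu}),\quad|g_k''|\le C.$$
Let $x_k=\theta_k$ up to a large time $K$, and afterwards let
$$x_{k+1}=x_k+\alpha_k\big[-(\Gamma+cI)x_k+c\bar x_k+g_k(x_k)+e_k\big],\qquad e_k=\xi_k+r_k,\tag{9}$$
with $e_k$ generated at the point of $\mathcal U$ nearest to $x_k$.

The two processes can be coupled to agree on the event that $\theta_k\in\mathcal U$ for all $k\ge K$. Its probability tends to one as $K\to\infty$, so it suffices to treat (9).

*Step 1: a first bound.* Let $u_k=0$ for $k\le K$, and let
$$u_{k+1}=(I-\alpha_k(\Gamma+cI))u_k+\alpha_k\xi_k.$$
Burkholder's inequality and (8) give $u_k=O_*(k^{-\tau/2})$, so $\bar u_k=O_*(k^{-s})$. Apply Lemma 3(i) to $y_k=\|x_k-u_k\|_p$ and $A_k=\|\bar x_k-\bar u_k\|_p$, with $f_k=O(k^{-s})$. This shows that $x_k$ and $\bar x_k$ are $O_*(k^{-s})$.

*Step 2: the average.* Consider coordinate $i$, with eigenvalue $\lambda_i$, and put $\mu_i=\lambda_i/(\lambda_i+c)$. Define
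$$Q_k=\sum_{j<k}x^i_j+\frac{x^i_k}{(\lambda_i+c)\alpha_{k-1}}.$$
Then $\bar x^i_k=Q_k/k+O(k^{\alpha-1})x^i_k$. Substituting (9) gives
$$Q_{k+1}=\Big(1+\frac{1-\mu_i}k\Big)Q_k+\frac{e_k^i+g_k^i(x_k)+\ell_kx_k^i}{\lambda_i+c},$$
where $\ell_k=O(k^{\alpha-1})$ is deterministic.

The homogeneous equation has a solution $\pi_k=k^{1-\mu_i}(1+O(1/k))$. Hence $Z_k=Q_k/\pi_k$ satisfies
$$Z_{k+1}=Z_k+w_k\big(e_k^i+g_k^i(x_k)+\ell_kx_k^i\big),\qquad w_k\asymp k^{\mu_i-1}.\tag{10}$$
By Step 1 and Burkholder's inequality, $Z_j-Z_k=O_*(k^{\mu_i-\nu_*})$ for $k\le j\le2k$.

If $\mu_i=\beta$, then $Z_k$ converges at rate $k^{\beta-\nu_*}$. Otherwise $\mu_i>\beta$, and $k^{-\mu_i}Z_k=O_*((k^{-\mu_i}+k^{-\nu_*})\ln k)$. So for some $\eta>0$,
$$\bar x_k=k^{-\mu}Z+O_*(k^{-\beta-\eta}).$$
Here $\Gamma Z=\lambda Z$, and $Z=0$ when $\mu>\tau/2$.

*Step 3: the iterate.* Put $W=(1-\mu)Z$, so that $(\Gamma+cI)W=cZ$. The difference $x_k-u_k-k^{-\mu}W$ obeys the recursion of $u_k$, with $\xi_k$ replaced by a term that is $O_*(k^{-\beta-\eta})$, after decreasing $\eta$. By (8),
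$$x_k=u_k+k^{-\mu}W+O_*(k^{-\beta-\eta}).\tag{11}$$
The Borel–Cantelli lemma gives the convergence in (b).

For $k^{\tau/2}u_k$, the sum of the conditional covariances of the summands converges w.p.1 to
$$\frac{\alpha_0}{N_0}\int_0^\infty e^{-(\Gamma+cI)t}\,\Sigma\, e^{-(\Gamma+cI)^Tt}\,dt=P_c.$$
The sum of their fourth moments is $O(\alpha_k)$. The martingale central limit theorem [5, Corollary 3.1] gives stable convergence to $N(0,P_c)$. Since $P_c$ is deterministic, the limit is independent of $W$. This proves the convergence in (a) and (c).

*Step 4: the limit is nonzero.* Let $\mu\le\tau/2$, and fix a coordinate $i$ with $\lambda_i=\lambda$. The nonlinear terms in (10) can be larger than the noise, so we first absorb them into a predicted limit.

Let $x^{(k)}$ be the path that agrees with $x$ up to time $k$ and then follows (9) with $e_j=0$ for $j\ge k$. By Lemma 3(i),
$$|x_j^{(k)}|\le C(|x_k|+|\bar x_k|+k^{-\nu})(k/j)^s,\qquad j\ge k.\tag{12}$$
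Along this path, (10) therefore converges to an $\mathcal F_k$-measurable limit $Z^{(k)}$. Moreover $Z^{(k)}\to Z^i$ in $L^1$.

Put $\Delta_j=x_j^{(k+1)}-x_j^{(k)}$, so that $\Delta_{k+1}=\alpha_ke_k$. The two parts of Lemma 3 give
$$|\Delta_j|\le C\alpha_k|e_k|(k/j)^s,\qquad\sum_{j>k}(j/k)^{s-1}|\Delta_j|\le C|e_k|.$$
Let $\Delta'_j$ solve the same recursion linearized about $x^{(k)}$. It is linear in $e_k$ with $\mathcal F_k$-measurable coefficients, and it obeys the same bounds. The difference $\Delta_j-\Delta_j'$ solves the linearized recursion with forcing $O(|\Delta_j|^2)$. So Lemma 3(ii) gives
$$\sum_{j>k}(j/k)^{s-1}|\Delta_j-\Delta_j'|\le C\alpha_k|e_k|^2.$$

Put $\varsigma_k=|x_k|+|\bar x_k|+k^{-\nu}+k^{\alpha-1}$, which tends to zero w.p.1. Since $\mu-s<\min\{s,1-\alpha\}$, the preceding bounds give
$$w_j\big(|g_j'(x_j^{(k)})|+|\ell_j|\big)\le C\varsigma_kw_k(j/k)^{s-1},\qquad\sum_{j>k}w_j|\Delta_j|^2\le Cw_k\alpha_k|e_k|^2.$$
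Subtracting the series (10) for the two paths, we obtain
$$Z^{(k+1)}-Z^{(k)}=w_k\big[v_k^Te_k+O\big((1+\varsigma_k)\alpha_k|e_k|^2\big)\big].\tag{13}$$
Here $v_k$ is $\mathcal F_k$-measurable and within $C\varsigma_k$ of the $i$th unit vector. Replace $v_k$ by that unit vector whenever $C\varsigma_k>1/2$. With probability one this happens only finitely often.

For large $L$, set
$$M_L=\sum_{k\ge L}w_kv_k^T\xi_k,\qquad \sigma_L^2=\sum_{k\ge L}w_k^2/N_k\asymp L^{2\mu-1-\zeta}.$$
Both $\nu'$ and $\tau$ exceed $(1+\zeta)/2$. Therefore
$$E\sum_{k\ge L}w_k(|r_k|+\alpha_k|e_k|^2)=O(L^{\mu-\nu'}+L^{\mu-\tau})=o(\sigma_L).$$
Summing (13) now gives $Z^i=Z^{(L)}+M_L+o_P(\sigma_L)$.

Given $\mathcal F_L$, the variable $M_L$ has mean zero, variance at least $a\sigma_L^2$, and fourth moment at most $C\sigma_L^4$. The variance bound uses that $\Sigma$ is positive definite on the small ball $\mathcal U$. Apply the Paley–Zygmund inequality to $(Z^{(L)}+M_L)^2$. Whatever the value of $Z^{(L)}$, it gives a constant $a'>0$ with
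$$P\big(|Z^{(L)}+M_L|\ge a'\sigma_L\mid\mathcal F_L\big)\ge a'.$$
Hence $P(Z^i=0\mid\mathcal F_L)\le1-a'+o_P(1)$. By Lévy's zero–one law, the left side tends to $1\{Z^i=0\}$. Thus $P(W=0)=0$.

*The remaining assertions.* If $c=0$, Steps 1 and 3 apply with $\beta=\tau/2$, $W=0$, and (8) in place of Lemma 3.

Finally, assume (5) and $\zeta>0$. In the original coordinates the projection is nonexpansive, so for large $k$,
$$|\theta_{k+1}|\le(1-\alpha_k(c+a/2))|\theta_k|+\alpha_kc|\bar\theta_k|+\alpha_k|Y_k-D(\theta_k)|.$$
Lemma 3(i), or (8) if $c=0$, gives $\theta_k=O_*(k^{-s_0})$ for some $s_0>0$. So $\theta_k\to0$ w.p.1, and $P(\theta_k\notin\mathcal U)$ decays faster than any power of $k$.

The sequence $\theta_k$ itself satisfies (9), with an additional bounded term in the bracket that vanishes when $\theta_k,\theta_{k+1}\in\mathcal U$. This term is negligible in every $L^p$. Hence (11) holds for $\theta_k$, and the second moments in (a) converge. ∎

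### Proof of Theorem 3

Take $\theta^*=0$ and assume $E|\theta_k|^2=O(k^{-\tau})$. Let $v^T\Gamma=\lambda_vv^T$, and put $x_k=v^T\theta_k$ and $y_k=\bar x_k$. From some time $K$ on, $a_k:=1-\alpha_k(\lambda_v+c_k)$ lies in $[0,1)$, and
$$x_{k+1}=a_kx_k+\alpha_kc_ky_k+\alpha_k\big(v^T\xi_k+v^Tb_k(0)+R_k\big),\qquad y_{k+1}=\frac{ky_k+x_{k+1}}{k+1}.\tag{14}$$
The remainder $R_k$ includes the projection term.

The point $(1-\alpha_kc_k)\theta_k+\alpha_kc_k\bar\theta_k$ lies in $\tilde\Theta$. So the projection moves the iterate by at most $\alpha_k|Y_k|$, and it acts only if $\theta_{k+1}\in\partial\tilde\Theta$. Consequently
$$|R_k|\le C\big(|\theta_k|^2+|\theta_{k+1}|^2+k^{-2\nu}+k^{-\nu'}\big).$$
Thus $\|R_k\|_1=O(k^{-\min\{\tau,\nu'\}})$. Since $\theta_k$ is bounded, also $\|R_k\|_2=O(k^{-\tau/2})$. It follows that
$$\sum_kN_k\|R_k\|_1^2<\infty,\qquad\|R_k\|_{4/3}\le\|R_k\|_1^{1/2}\|R_k\|_2^{1/2}=o(k^{-\tau/2}).\tag{15}$$

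*Step 1: the variance due to recent noise.* Let $q_K=0$ and $q_{k+1}=a_k^2q_k+\alpha_k$. Fix a large $k$, and put $l=k-\lfloor k^{(1+\alpha)/2}\rfloor$ and $\Pi_j=\prod_{j<i<k}a_i$. We have
$$\sum_j\Pi_j\alpha_j(\lambda_v+c_j)\le1,\qquad y_j=\frac lj\,y_l+\frac1j\sum_{l<i\le j}x_i.$$
Unroll (14) from time $l$. This writes $x_k$ as the sum of three terms:

- an $\mathcal F_l$-measurable variable;
- the martingale sum $M=\sum_{l\le j<k}\Pi_j\alpha_jv^T\xi_j$;
- an error that is $o(k^{-\tau/2})$ in $L^{4/3}$.

Since $\|M\|_4=O(k^{-\tau/2})$, Hölder's inequality gives
$$Ex_k^2\ge EM^2+2E[(x_k-M)M]=EM^2-o(k^{-\tau}).$$

On this window $\alpha_j/N_j\sim\alpha_k/N_k$ and $N_jE(v^T\xi_j)^2\to v^T\Sigma v$. Also $\sum_{l\le j<k}\Pi_j^2\alpha_j=q_k-o(1)$, because $\sum_{l\le j<k}\alpha_j\to\infty$. As $v^TP_0v=\alpha_0v^T\Sigma v/(2\lambda_vN_0)$, we obtain
$$k^\tau Ex_k^2\ge2\lambda_vq_k\,v^TP_0v-o(1).$$

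Suppose that (6) fails. Then there is $s\in(0,\min\{\tau/2,1\})$ such that $q_k\le q^*:=s/(2\lambda_v)$ for all large $k$.

*Step 2: small variance forces long memory.* Fix a large $L$. Restart the recursion for $q_k$ from $q_{L+1}=0$, which can only decrease it. Define $p_{L+1}=0$ and $p_{k+1}=a_kp_k+\alpha_k$.

We claim that $p_k\le2\sqrt{q^*q_k}$. If this holds at $k$, concavity of the square root gives
$$p_{k+1}\le2\sqrt{q^*(q_{k+1}-\alpha_k)}+\alpha_k\le2\sqrt{q^*q_{k+1}}-\alpha_k\sqrt{q^*/q_{k+1}}+\alpha_k\le2\sqrt{q^*q_{k+1}}.$$
This proves the claim, and hence $\lambda_vp_k\le s$.

Let $(\hat x_k,\hat y_k)$ solve the homogeneous part of (14), starting from $(1,1)$ at time $L+1$. By induction,
$$(1-\lambda_vp_{k+1})\hat y_k\le\hat x_{k+1}\le\hat y_{k+1}\le\hat y_k.$$
The first inequality uses the identity $a_k(1-\lambda_vp_k)+\alpha_kc_k=1-\lambda_vp_{k+1}$. Therefore $\hat y_{k+1}\ge(1-s/(k+1))\hat y_k$, and $\hat y_k\ge ak^{-s}$.

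*Step 3: old noise cannot be cancelled.* By linearity, $y_k$ is an $\mathcal F_L$-measurable variable plus
$$\sum_{L\le j<k}G_j(v^T\xi_j+R_j),$$
with deterministic coefficients $G_j\ge0$ depending on $k$. A unit input at time $L$ produces the state $(\alpha_L,\alpha_L/(L+1))$. All coefficients of the homogeneous system are nonnegative, so $G_L\ge\alpha_L\hat y_k/(L+1)$.

Put $M'=\sum_jG_jv^T\xi_j$ and $\sigma_k^2=\sum_jG_j^2/N_j$. By the inequalities of Hölder and Burkholder,
$$E|M'|\ge\|M'\|_2^3/\|M'\|_4^2\ge a'\sigma_k,$$
where $a'>0$ does not depend on $k$ or on large $L$. Subtract the conditional expectation given $\mathcal F_L$ from $y_k$, and apply the Cauchy–Schwarz inequality to $\sum_jG_j\|R_j\|_1$. This gives
$$a'\sigma_k\le2E|y_k|+2\sigma_k\Big(\sum_{j\ge L}N_j\|R_j\|_1^2\Big)^{1/2}.$$
By (15), we may choose $L$ so that the last term is at most $a'\sigma_k/2$. Then
$$E|y_k|\ge a'G_L/(4\sqrt{N_L})\ge ak^{-s}.$$
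On the other hand, $E|y_k|\le k^{-1}\sum_{j\le k}E|x_j|=O(k^{-\min\{\tau/2,1\}}\ln k)$. This contradiction proves (6).

*Sharpness.* Let $\lambda_v=\lambda$, $\zeta>0$, and let (5) hold. If $\tau<2$, take a constant weight $c<c^*$. By Theorem 2, the left side of (6) equals
$$v^TP_cv=\frac{\lambda}{\lambda+c}\,v^TP_0v.$$
The factor $\lambda/(\lambda+c)$ decreases to $\tau/2$ as $c\uparrow c^*$. If $\tau\ge2$, the choice $c=0$ gives equality. ∎
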